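# Quadratic Vector Optimization in Hilbert Space; Generic Attainment of the Infimal Set up to Six Criteria

Claude

*Autonomous unpublished manuscript*

Consider $m$ criteria on an infinite dimensional real Hilbert space, each the sum of a continuous quadratic form and a weakly sequentially continuous function whose derivative is uniformly continuous on bounded sets. For $m\le 6$ we prove, without convexity or coercivity, that a generic linear perturbation makes the joint range closed or dense, so that every finite weakly infimal value is attained. For each $m\ge 7$ there are $m$ quadratic forms for which no linear perturbation achieves this.

Keywords: Vector optimization, infimal set, Pareto optimizing sequences, Stegall variational principle, quadratic maps, essential numerical range, Frank–Wolfe theorem

## 1. Introduction

Two quadratic criteria may miss all but one of their optimal values. On $\ell_2$ take
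$$f_1(x)=-\|x\|^2,\qquad f_2(x)=\sum_{n\ge1}(1+1/n)x_n^2 .$$
Each point $(-s,s)$, $s>0$, is a limit of values of $(f_1,f_2)$. It is neither attained nor dominated, because $f_1+f_2>0$ away from the origin. Now add $\varepsilon\sum x_n/n$ to $f_2$. The new criterion has a minimizer on *every* sphere $\|x\|^2=s$, namely $x_n=-\varepsilon/(2+2\mu n)$ for a suitable $\mu>0$.

For a single minimization problem, this effect of a linear term is classical [7, 18].

**Theorem 1.1.** *Let $f$ be a real function, lower semicontinuous and bounded from below on a nonempty closed bounded subset of a Hilbert space. For all $u$ in a dense $G_\delta$ set, every minimizing sequence of $f+\langle u,\cdot\rangle$ converges.*

In a vector problem the optimal value is replaced by the weakly infimal set. Bolintinéanu [1] measures approximate efficiency by the distance to this set, and looks for stationary sequences near those which approach it. His variational principles, like the later ones in [8, 16], produce *one* weakly efficient point of a perturbed map. We ask for a single linear perturbation after which the *whole* set is attained.

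We answer this for quadratic criteria, and more generally for *essentially quadratic* maps. These are quadratic up to a weakly sequentially continuous term whose derivative is uniformly continuous on bounded sets.

**Theorem 1.2.**

(i) *Let $X$ be an infinite dimensional real Hilbert space, let $m\le6$, and let $F:X\to\mathbb R^m$ be essentially quadratic. For all $T$ in a dense $G_\delta$ subset of $L(X,\mathbb R^m)$, the range of $F+T$ is closed or dense. Moreover, for every ordering cone, each finite weakly infimal value of $F+T$ is attained, and each asymptotically weakly Pareto optimizing sequence with bounded values is relatively compact.*

(ii) *Let $m\ge7$ and fix an ordering cone in $\mathbb R^m$. There is a continuous quadratic map $Q:\ell_2\to\mathbb R^m$, with $\|Q(x)\|\ge c\|x\|^2$ for some $c>0$, such that for every $T\in L(\ell_2,\mathbb R^m)$ a half-line of weakly infimal values of $Q+T$ is not attained.*

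The theorem follows from a criterion on the essential numerical range of the quadratic part, which is exact for every $m$ (Theorem 4.2). Compactness can be lost only at multipliers in a family with $m-2$ parameters. A small linear term can remove all of them when $\int\|s\|^{-4}ds$ diverges at the origin of $\mathbb R^{m-2}$, that is, when $m\le 6$.

There are two further consequences. A Frank–Wolfe theorem holds, for generic linear terms and all right-hand sides, under five nonconvex quadratic inequality constraints but not under six. For translation invariant quadratic criteria with $C^2$ symbols on $\mathbb Z^d$, the conclusion of (i) holds for any number of criteria if $d\le4$, and can fail if $d\ge5$.

## 2. Preliminaries

### 2.1. The infimal set

Throughout, $X$ is an infinite dimensional real Hilbert space and $Y=\mathbb R^m$ is Euclidean. We write $B$ for closed unit balls, $\rightharpoonup$ for weak convergence, and $u\otimes e$ for the operator $x\mapsto\langle u,x\rangle e$. A property is *generic* if it holds on a dense $G_\delta$ set.

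An *ordering cone* is a closed convex pointed cone $C\subset Y$ with nonempty interior, and $C^+$ is its positive dual cone. Following [1], for $G:X\to Y$ we put
$$\mathrm{INF}_w(G)=\{y\in\overline{G(X)}\mid G(X)\cap(y-\operatorname{int}C)=\emptyset\},\qquad E_w=G^{-1}(\mathrm{INF}_w(G)).$$
The closure is taken in $Y$, so only finite values are considered. The set $\mathrm{INF}_w(G)$ is closed, and $E_w$ is the weakly efficient set. A sequence $(x_n)$ is *asymptotically weakly Pareto optimizing* (a.w.p.) if $\mathrm d(G(x_n),\mathrm{INF}_w(G))\to0$.

**Definition 2.1.** A continuous map $G$ is *$C$-well-posed* if every sequence $(x_n)$ such that $G(x_n)$ converges to a point of $\mathrm{INF}_w(G)$ has a norm convergent subsequence.

**Remark 2.2.** For such a map, $G(E_w)=\mathrm{INF}_w(G)$. An a.w.p. sequence $(x_n)$ with bounded values is relatively compact, and its cluster points lie in $E_w$. Hence there are $x_n'\in E_w$ with
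$$\|x_n-x_n'\|\to0,\qquad \|G(x_n)-G(x_n')\|\to0 .$$
If $G$ is differentiable, the points $x_n'$ are weakly scalarly stationary [1, Proposition 2.19]. The nearby sequence is then both stationary and optimizing; compare [1, Remark 3.7].

### 2.2. Essentially quadratic maps

Let $A_1,\dots,A_m$ be bounded self-adjoint operators on $X$. Put
$$Q(x)=(\langle A_ix,x\rangle)_{i=1}^m,\qquad A_\lambda=\sum_i\lambda_iA_i\quad(\lambda\in Y).$$

**Definition 2.3.** A map $F=Q+N$ is *essentially quadratic* if $N:X\to Y$ is weakly sequentially continuous and Fréchet differentiable, and $N'$ is uniformly continuous on bounded sets.

Adding $T\in L(X,Y)$ preserves this property, with the same $Q$. Expanding $Q$ gives
$$w_n\to w,\quad h_n\rightharpoonup0\quad\Longrightarrow\quad F(w_n+h_n)-F(w)-Q(h_n)\to0. \tag{1}$$

**Lemma 2.4.** *If $(w_n)$ is bounded and $h_n\rightharpoonup0$, then $N'(w_n)h_n\to0$.*

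*Proof.* Fix $\tau>0$. Every subsequence of $(w_n)$ has a weakly convergent subsequence, so $\tau^{-1}(N(w_n+\tau h_n)-N(w_n))\to0$. As $\tau\to0$, these quotients tend to $N'(w_n)h_n$ uniformly in $n$. □

The *essential numerical range* of $Q$ is
$$W=\{z\in Y\mid Q(\xi_n)\to z\text{ for some unit vectors }\xi_n\rightharpoonup0\}.$$
We associate with it the sets
$$K=\mathbb R_+W,\qquad \Gamma=\{\lambda\in Y\mid\|\lambda\|=1,\ \min_{z\in W}\langle\lambda,z\rangle=0\}.$$
The following facts are standard (see [11]).

**Lemma 2.5.**

(i) *$W$ is nonempty, compact and convex, and $\Gamma$ is compact.*

(ii) *For $z_1,\dots,z_k\in W$ there are unit vectors $\xi_j^n$ such that $\xi_j^n\rightharpoonup0$ and $Q(\xi^n_j)\to z_j$ as $n\to\infty$, and*
$$\langle P\xi_j^n,\xi_l^n\rangle=0\qquad(j\ne l)$$
*whenever $P$ is the identity or a product of at most $n$ factors from $\{A_1,\dots,A_m\}$.*

(iii) *For $\lambda\in\Gamma$, the operator $|A_\lambda|-A_\lambda$ is compact.*

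*Proof.* A point $z$ lies in $W$ if and only if it can be approximated by values of $Q$ at unit vectors orthogonal to any prescribed finite set. For one implication, project a weakly null sequence; for the other, construct an orthonormal one. Thus $W$ is closed. It is bounded and nonempty, and $\Gamma$ is clearly compact.

For (ii), choose the vectors successively. Take $\xi^n_j$ with $\|Q(\xi_j^n)-z_j\|<1/n$, orthogonal to all earlier vectors and to their images under products of at most $n$ factors. This family of products is closed under adjoints, which gives (ii). The vectors $\sqrt\theta\,\xi_1^n+\sqrt{1-\theta}\,\xi_2^n$ then show that $W$ is convex.

If (iii) failed, the spectral subspace of $A_\lambda$ for some interval $]-\infty,-\varepsilon]$, $\varepsilon>0$, would contain an orthonormal sequence. This would give $z\in W$ with $\langle\lambda,z\rangle\le-\varepsilon$. □

### 2.3. Sequences which do not converge

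Unbounded sequences are dealt with by a category argument. A related alternative for linear images of convex cones appears in [2].

**Proposition 2.6.** *Let $F:X\to Y$ be any map. For generic $T\in L(X,Y)$, either $F+T$ has dense range, or $\|F(x)+Tx\|\to\infty$ as $\|x\|\to\infty$.*

*Proof.* The set $\mathcal C$ of those $T$ for which $\liminf_{\|x\|\to\infty}\|F(x)+Tx\|/\|x\|>0$ is open. For a nonempty open set $V\subset Y$, the set $\mathcal O_V$ of those $T$ for which the range of $F+T$ meets $V$ is also open.

Let $T\notin\mathcal C$ and $y\in V$. Take $x_n$ with $\|x_n\|\to\infty$ and $F(x_n)+Tx_n=o(\|x_n\|)$. The operators
$$T+\|x_n\|^{-2}\,x_n\otimes(y-F(x_n)-Tx_n)$$
belong to $\mathcal O_V$ and tend to $T$. Hence $\mathcal C\cup\mathcal O_V$ is open and dense. Intersect these sets as $V$ runs through a countable base. □

When a bounded sequence fails to converge, a multiplier in $\Gamma$ appears.

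**Proposition 2.7.** *Let $G$ be essentially quadratic, and let $C_0$ be $\{0\}$ or an ordering cone. Let $y=G(w)+rz$ with $w\in X$, $z\in W$ and $r>0$. If $y\notin\operatorname{int}(G(X)+C_0)$, there is $\lambda\in\Gamma\cap C_0^+$ such that*
$$G'(w)^*\lambda=0,\qquad\langle\lambda,z\rangle=0 .$$

*Proof.* Consider the convex cone $Z=G'(w)X+\mathbb Rz+K+C_0$. If $Z\neq Y$, some unit vector $\lambda$ is nonnegative on $Z$, and it has the required properties. We assume $Z=Y$ and show that $y$ is interior to $G(X)+C_0$.

Let $b_1,\dots,b_{2m}$ be the coordinate vectors of $Y$ and their opposites. Put $\sigma_l(s)=\max(\langle s,b_l\rangle,0)$, so that $s=\sum_l\sigma_l(s)b_l$. Write
$$b_l=G'(w)h_l+\alpha_lz+\beta_lz_l+c_l,\qquad \beta_l\ge0,\quad z_l\in W,\quad c_l\in C_0 .$$
Set $h(s)=\sum\sigma_l(s)h_l$, and define $\alpha(s)$ and $c(s)$ in the same way.Apply Lemma 2.5(ii) to $z_0=z,z_1,\dots,z_{2m}$. For $s$ in a small ball $\rho B$, on which $r+\alpha(s)\ge0$, define
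$$x_n(s)=w+h(s)+\sqrt{r+\alpha(s)}\;\xi_0^n+\sum_{l=1}^{2m}\sqrt{\sigma_l(s)\beta_l}\;\xi_l^n .$$
Use (1) along convergent sequences $s_n\to s$. It shows that the continuous maps $\Phi_n(s)=G(x_n(s))+c(s)$ converge uniformly on $\rho B$ to
$$G(w+h(s))+(r+\alpha(s))z+\sum_l\sigma_l(s)\beta_lz_l+c(s)=y+s+o(\|s\|).$$
We can therefore fix $\rho$, and then $n$, so that $\|\Phi_n(s)-y-s\|\le\rho/2$ on $\rho B$.

If $\|y'-y\|\le\rho/2$, the map $s\mapsto s+y'-\Phi_n(s)$ sends $\rho B$ into itself. By Brouwer's theorem, $y'=\Phi_n(s)\in G(X)+C_0$ for some $s$. □

**Corollary 2.8.** *With $G$ and $C_0$ as above, let $(x_n)$ be bounded and have no convergent subsequence. If $G(x_n)\to y\notin\operatorname{int}(G(X)+C_0)$, then $G'(w)^*\lambda=0$ for some $w\in X$ and $\lambda\in\Gamma\cap C_0^+$.*

*Proof.* Along a subsequence, $x_n\rightharpoonup w$, $\|x_n-w\|^2\to r>0$, and $Q(x_n-w)\to rz$ with $z\in W$. By (1), $y=G(w)+rz$. □

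For a quadratic map, this multiplier condition is an infinite dimensional form of the "hard case" of the trust region problem [14]. We have to exclude it for all $\lambda\in\Gamma$ at once.

## 3. With at most six criteria the infimal set is generically attained

### 3.1. A linear variational principle

**Definition 3.1.** The map $Q$ satisfies *condition* (D) if, for each $M>0$, there is a sequence $v_n\rightharpoonup0$ in $B$ such that
$$\forall\lambda\in\Gamma\ \ \exists\delta>0:\qquad\liminf_n\|(|A_\lambda|+\delta)^{-1}v_n\|>M .$$

**Proposition 3.2.** *Let $F=Q+N$ be essentially quadratic, with $Q$ satisfying* (D). *For $e\in Y$ and $R>0$, let $U(e,R)$ be the set of those $T\in L(X,Y)$ for which*
$$\inf\{\|(F'(w)+T)^*\lambda\|\ \mid\ \|w\|\le R,\ \lambda\in\Gamma,\ |\langle\lambda,e\rangle|\ge1/R\}>0 .$$
*Then $U(e,R)$ is open. For every $T$ and every $\eta>0$, it contains $T+u\otimes e$ for some $u\in\eta B$.*

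*Proof.* The infimum is a 1-Lipschitz function of $T$, or is identically $+\infty$. So $U(e,R)$ is open.

For the second assertion, absorb $T$ into $N$, and take $(v_n)$ from (D) with $M=2R^2/\eta$. Suppose that none of the operators $\eta v_n\otimes e$ lies in $U(e,R)$. Then there are $w_n\in RB$ and $\lambda_n\in\Gamma$, with $|\langle\lambda_n,e\rangle|\ge1/R$, such that $(F'(w_n)+\eta v_n\otimes e)^*\lambda_n\to0$. Along a subsequence, $\lambda_n\to\lambda\in\Gamma$, and so
$$2A_\lambda w_n+N'(w_n)^*\lambda_n+\eta\langle\lambda,e\rangle v_n\to0 . \tag{2}$$

Take the $\delta$ which (D) assigns to $\lambda$, and put $H=(|A_\lambda|+\delta)^{-1}$. Then $\|A_\lambda H\|\le1$. Take the scalar product of (2) with the weakly null sequence $H^2v_n$. The middle term tends to zero by Lemma 2.4. Hence
$$\frac\eta R\|Hv_n\|^2\le2R\|A_\lambda H^2v_n\|+o(1)\le2R\|Hv_n\|+o(1).$$
This contradicts $\liminf\|Hv_n\|>2R^2/\eta$. □

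**Theorem 3.3.** *Let $F=Q+N$ be essentially quadratic, with $Q$ satisfying* (D).

(i) *For generic $T\in L(X,Y)$, the map $G=F+T$ has closed or dense range, and is $C$-well-posed for every ordering cone $C$.*

(ii) *Fix an ordering cone $C$ and $e\in\operatorname{int}C$. For generic $u\in X$, the map $G=F+u\otimes e$ is $C$-well-posed.*

*Proof.* (i) By Baire's theorem, a generic $T$ satisfies the alternative of Proposition 2.6 and lies in $U(e,R)$ for all coordinate vectors $e$ and all integers $R\ge1$. For such $T$,
$$G'(w)^*\lambda\ne0\qquad\forall w\in X,\ \lambda\in\Gamma. \tag{3}$$

If $G(X)$ is dense, then $\mathrm{INF}_w(G)$ is empty and we are done. Otherwise, every sequence $(x_n)$ with $G(x_n)\to y$ is bounded. By (3) and Corollary 2.8 with $C_0=\{0\}$, either $y\in\operatorname{int}G(X)$ or $(x_n)$ has a convergent subsequence. In both cases $y\in G(X)$, so the range is closed. A weakly infimal value is never interior to $G(X)$, so $G$ is $C$-well-posed.

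(ii) Consider the continuous function $\psi(y)=\min\{t\in\mathbb R\mid te-y\in C\}$. We have $\psi\circ G=\psi\circ F+\langle u,\cdot\rangle$. For generic $u$, this scalar function satisfies the alternative of Proposition 2.6, and $u\otimes e\in U(e,R)$ for all integers $R\ge 1$. Since $\langle\lambda,e\rangle>0$ on $C^+\setminus\{0\}$, relation (3) then holds for $\lambda\in\Gamma\cap C^+$.

If $\psi\circ G$ is unbounded below, then $\mathrm{INF}_w(G)$ is empty. Otherwise, every sequence with $G(x_n)\to y\in\mathrm{INF}_w(G)$ is bounded. As $y\notin\operatorname{int}(G(X)+C)$, Corollary 2.8 with $C_0=C$ yields a convergent subsequence. □

**Remark 3.4.** In (i) the range is closed under either of two additional assumptions.

The first is that $\|F(x)\|/\|x\|\to\infty$ as $\|x\|\to\infty$. Sequences with bounded values are then bounded, and the proof above applies.

The second is that no $A_\lambda$ with $\lambda\ne0$ is compact. By Lemma 2.5(iii), no nonzero linear form then vanishes on $W$, so $\operatorname{int}K\neq\emptyset$. Proposition 2.7 gives, for every essentially quadratic $G$,
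$$G(X)+\operatorname{int}K\subset G(X). \tag{4}$$
A dense range is therefore the whole space.

### 3.2. Verification of condition (D)

**Definition 3.5.** A nonempty compact convex set $W\subset Y$ satisfies *condition* (P) if, for each $M>0$, there are points $z_1,\dots,z_k\in W$ and weights $\mu_j>0$ with $\sum\mu_j=1$ such that
$$\sum_j\frac{\mu_j}{\langle\lambda,z_j\rangle^2}>M\qquad\forall\lambda\in\Gamma .$$
Here $1/0=+\infty$, and $\Gamma$ is associated with $W$ as in Section 2.2.

**Proposition 3.6.** *If the essential numerical range of $Q$ satisfies* (P), *then $Q$ satisfies* (D).

*Proof.* Take $z_j,\mu_j$ from (P) with the bound $M^2$, and $\xi_j^n$ from Lemma 2.5(ii). The unit vectors $v_n=\sum_j\sqrt{\mu_j}\,\xi_j^n$ tend weakly to zero.

Given $\lambda\in\Gamma$, choose $\delta>0$ such that $\sum\mu_j(\langle\lambda,z_j\rangle+\delta)^{-2}>M^2$. Put $H=(|A_\lambda|+\delta)^{-1}$. Since $H^2$ is a norm limit of polynomials in $A_\lambda$, we have $\langle H^2\xi^n_j,\xi^n_l\rangle\to0$ for $j\ne l$. Thus
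$$\|Hv_n\|^2=\sum_j\mu_j\|H\xi_j^n\|^2+o(1).$$
For a unit vector $\xi$, the Cauchy–Schwarz inequality gives
$$\|H\xi\|\ge\langle H\xi,\xi\rangle\ge(\langle|A_\lambda|\xi,\xi\rangle+\delta)^{-1}.$$
Finally, $\langle|A_\lambda|\xi_j^n,\xi_j^n\rangle\to\langle\lambda,z_j\rangle$ by Lemma 2.5(iii). Hence $\liminf\|Hv_n\|>M$. □

The boundary of $W$ may have corners and flat parts. We handle these by projecting a surrounding sphere onto it, a device which Dudley [6] used for polyhedral approximation.

**Proposition 3.7.** *If $m\le6$, every nonempty compact convex set $W\subset\mathbb R^m$ satisfies* (P).

*Proof.* If $0\in W$, take the single point $z_1=0$. Let $0\notin W$. If $m=1$, then $\Gamma$ is empty, so let $m\ge2$.

Choose a unit vector $\nu$ with $0<\langle\nu,z\rangle\le c$ on $W$. The set
$$\Omega=\{z/\langle\nu,z\rangle\mid z\in W\}$$
is a compact convex subset of the hyperplane $\langle\nu,\cdot\rangle=1$. Let $\pi$ be the nearest point projection onto $\Omega$. In the same hyperplane, take a sphere $\Sigma$ which surrounds $\Omega$ at distance at least $1$. It has dimension $m-2$. Let $\sigma$ be its uniform probability measure.

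We claim that for each $\lambda\in\Gamma$ there is $s_0\in\Sigma$ with
$$0\le\langle\lambda,\pi(s)\rangle\le\|s-s_0\|^2\qquad\forall s\in\Sigma. \tag{5}$$
Indeed, $\lambda$ is nonnegative on $\Omega$ and vanishes at some $p_0\in\Omega$. Its component $\lambda'$ orthogonal to $\nu$ therefore satisfies $0<\|\lambda'\|\le1$. Hence $s_0=p_0-\tau\lambda'$ lies on $\Sigma$ for some $\tau\ge1$. For $p=\pi(s)$ we have $\langle s-p,p_0-p\rangle\le0$, and so
$$\begin{aligned}
\langle\lambda,p\rangle&\le\tau\langle\lambda',p-p_0\rangle=\langle s_0-p_0,p_0-p\rangle\\
&\le\langle s_0-s,p_0-p\rangle-\|p_0-p\|^2\le\tfrac14\|s-s_0\|^2 .
\end{aligned}$$

Partition $\Sigma$ into finitely many Borel sets $\Sigma_j$ of diameter at most $\varepsilon$, and discard the null ones. Choose $s_j\in\Sigma_j$, and $z_j\in W$ on the ray through $\pi(s_j)$. Put $\mu_j=\sigma(\Sigma_j)$. By (5),
$$\sum_j\frac{\mu_j}{\langle\lambda,z_j\rangle^2}\ \ge\ \frac1{c^2}\int_\Sigma\frac{d\sigma(s)}{(\|s-s_0\|+\varepsilon)^4}.$$
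The integral does not depend on $s_0$. It tends to $+\infty$ as $\varepsilon\to0$, because $\dim\Sigma\le4$. □

Theorem 1.2(i) follows from Propositions 3.6 and 3.7, Theorem 3.3 and Remark 2.2.

**Corollary 3.8.** *Let $m\le6$ and let $F$ be essentially quadratic. For generic $T$, the components $g_i$ of $G=F+T$ have the following property. For every $(t_2,\dots,t_m)$, the problem*
$$\text{minimize } g_1(x)\quad\text{subject to}\quad g_i(x)\le t_i,\quad i=2,\dots,m, \tag{6}$$
*has a solution whenever its infimum is finite.*

*Proof.* Take $T$ as in Theorem 3.3(i). We may also require that, for all $x$ and some $a,b>0$,
$$\max_i g_i(x)\ge a\|x\|-b,$$
unless $\max_i g_i$ is unbounded below. To see that this alternative is generic, observe that the inequality defines an open set of operators $T$, as does the condition $\inf_x\max_i g_i(x)<-k$. If the inequality fails for all $a,b$, there are $x_n$ with $\max_i g_i(x_n)<\|x_n\|/n-n$. For $n>k$, subtracting a functional of norm at most $1/n$ from every $g_i$ gives the second condition. So the union of the two open sets is dense, for every $k$.

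If $\max_i g_i$ is unbounded below, the infimum in (6) is $-\infty$. Otherwise, suppose that the infimum is finite. A minimizing sequence is then bounded, and along a subsequence its values converge to some $y$. By optimality, $y\notin\operatorname{int}G(X)$. Relation (3) and Corollary 2.8 give a convergent subsequence, whose limit solves (6). □

Condition (D) can also hold for a reason unrelated to $m$. On $X=\ell_2(\mathbb Z^d,\mathbb R^p)$, an operator $A_i$ commuting with translations is a Fourier multiplier with a Hermitian matrix symbol $P_i(k)$, $k\in\mathbb T^d$.

**Corollary 3.9.** *Suppose that $d\le4$, and that the $A_i$ commute with translations and have $C^2$ symbols. Then $Q$ satisfies* (D), *so Theorem 3.3 applies for every $m$.*

*Proof.* The translates of a vector tend weakly to zero, so $W$ is the closure of $\{Q(x)\mid\|x\|=1\}$. Hence, for $\lambda\in\Gamma$, the symbol $P_\lambda$ is positive semidefinite everywhere and singular at some $k_0$. Test $P_\lambda(k)$ on a unit null vector of $P_\lambda(k_0)$. This gives a nonnegative $C^2$ function vanishing at $k_0$. So the least eigenvalue of $P_\lambda(k)$ is at most $c|k-k_0|^2$.

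For $l=1,\dots,p$, let $\zeta_l^n$ equal the $l$-th coordinate vector of $\mathbb R^p$ at the site $(ln,0,\dots,0)$, and vanish elsewhere. Put $v_n=p^{-1/2}\sum_l\zeta^n_l$. The operator $H=(A_\lambda+\delta)^{-1}$ commutes with translations, so the cross terms in $\|Hv_n\|^2$ tend to zero. With normalized Haar measure,
$$\lim_n\|Hv_n\|^2=\frac1p\int_{\mathbb T^d}\operatorname{tr}\big[(P_\lambda(k)+\delta)^{-2}\big]dk\ge\frac1p\int_{\mathbb T^d}\frac{dk}{(c|k-k_0|^2+\delta)^2}.$$
For $d\le4$, the last integral tends to $+\infty$ as $\delta\to0$. □

## 4. With seven criteria every linear perturbation may fail

**Lemma 4.1.** *Let $G=Q+T$ and $0\notin W$. Suppose that, for some $\lambda\in\Gamma$, the operator $A_\lambda$ is positive semidefinite and injective, and that $2A_\lambda w+T^*\lambda=0$ for some $w\in X$. Choose $z\in W$ with $\langle\lambda,z\rangle=0$.*

*Then the points $G(w)+rz$, $r>0$, minimize $\langle\lambda,\cdot\rangle$ over $\overline{G(X)}$, and none of them lies in $G(X)$. In particular, $G(X)$ is neither closed nor dense.*

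*Proof.* These points lie in $\overline{G(X)}$ by (1), and they differ from $G(w)$. The rest follows from
$$\langle\lambda,G(x)-G(w)\rangle=\langle A_\lambda(x-w),x-w\rangle>0\qquad(x\ne w).\qquad\square$$

**Theorem 4.2.** *For a nonempty compact convex set $W\subset\mathbb R^m$, the following statements are equivalent.*

(i) *$W$ satisfies* (P).

(ii) *The conclusions of Theorem 3.3 hold for every essentially quadratic map whose quadratic part has essential numerical range $W$.*

(iii) *For every $Q$ on $\ell_2$ with essential numerical range $W$, there is at least one $T$ such that $Q+T$ has closed or dense range.*

*If* (P) *fails, there is a $Q$ on $\ell_2$, with essential numerical range $W$ and mapping the unit sphere into $W$, to which Lemma 4.1 applies for every $T$.*

*Proof.* Proposition 3.6 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. It remains to prove the last assertion.

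Suppose that (P) fails for the bound $M$. Then $0\notin W$. Take a sequence $(z_n)$ in $W$ which has every point of $W$ as a cluster point, and put
$$Q(x)=\sum_nx_n^2z_n .$$
This map sends the unit sphere into $W$, and its essential numerical range is $W$.

Let $T\in L(\ell_2,Y)$, and let $(e_n)$ be the usual basis. The numbers $\mu_n=\|Te_n\|^2+2^{-n}$ have a finite sum $S$. The failure of (P) gives, for each $k$, some $\lambda^k\in\Gamma$ with
$$\sum_{n\le k}\mu_n\langle\lambda^k,z_n\rangle^{-2}\le MS .$$
A cluster point $\lambda\in\Gamma$ of $(\lambda^k)$ satisfies $\sum_n\mu_n\langle\lambda,z_n\rangle^{-2}\le MS$. Consequently all the diagonal entries $\langle\lambda,z_n\rangle$ of $A_\lambda$ are positive. Moreover,
$$w_n=-\frac{\langle\lambda,Te_n\rangle}{2\langle\lambda,z_n\rangle}$$
defines $w\in\ell_2$ with $2A_\lambda w+T^*\lambda=0$. □

*Proof of Theorem 1.2(ii).* Let $m\ge7$, and choose a unit vector $\nu\in\operatorname{int}C^+$. For $a>0$ put
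$$W=\{a\nu+\theta\mid\theta\perp\nu,\ \|\theta\|\le1\}.$$
Let $\Sigma$ be the unit sphere of $\nu^\perp$, with uniform probability measure $\sigma$. Then $\Gamma$ consists of the vectors
$$\lambda_\omega=(\nu-a\omega)/\sqrt{1+a^2},\qquad\omega\in\Sigma .$$
Take $a$ so small that $\Gamma\subset\operatorname{int}C^+$. We have
$$\sqrt{1+a^2}\,\langle\lambda_\omega,a\nu+\theta\rangle=a(1-\langle\omega,\theta\rangle)\ge\tfrac a2\|\omega-\theta\|^2\ge\tfrac a8\|\omega-\theta'\|^2,$$
where $\theta'$ is a point of $\Sigma$ nearest to $\theta$. Since $\dim\Sigma\ge5$, it follows that
$$\sup_{z\in W}\int_\Sigma\langle\lambda_\omega,z\rangle^{-2}d\sigma(\omega)<\infty .$$
Averaging over $\omega$ shows that (P) fails.

The map $Q$ of Theorem 4.2 satisfies $\langle\nu,Q(x)\rangle=a\|x\|^2$. For every $T$, Lemma 4.1 gives a half-line of unattained points which minimize some $\lambda\in\operatorname{int}C^+$ over $\overline{G(X)}$. These points are weakly infimal, and even Pareto minimal in $\overline{G(X)}$. □

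**Remark 4.3.** Corollary 3.8 fails with six constraints. In the preceding proof take $C=\mathbb R^7_+$ and $\nu=(1,\dots,1)/\sqrt7$. For small $a$, the vector $\kappa=(7,-1,\dots,-1)$ lies in $\operatorname{int}K$.

Given $T$, let $y=G(w)+rz$ be one of the unattained points, and put $t_i=y_i$. By (4), $y+\varepsilon\kappa\in G(X)$ for every $\varepsilon>0$. On the other hand, no value of $G$ lies in $y-C$. So the infimum in (6) is $y_1$, and it is not attained.

**Example 4.4.** Corollary 3.9 fails for $d\ge5$. On $\ell_2(\mathbb Z^d)$, consider the seven forms with symbols
$$1,\qquad \gamma(k)=(\cos k_1,\dots,\cos k_5),\qquad\|\gamma(k)\|^2 .$$
The first symbol ensures that $0\notin W$. For $c\in\,]-1,1[^5$ put $\lambda=(\|c\|^2,-2c,1)$. Then $A_\lambda$ has symbol $\|\gamma(k)-c\|^2$. It is positive semidefinite and injective, and $\lambda/\|\lambda\|\in\Gamma$.

Given $T$, the Fourier transforms of all these vectors $T^*\lambda$ are bounded in modulus by a single $\beta\in L^2(\mathbb T^d)$. By Fubini's theorem,
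$$\int_{]-1,1[^5}\int_{\mathbb T^d}\frac{\beta(k)^2}{\|\gamma(k)-c\|^4}\,dk\,dc<\infty .$$
Hence $T^*\lambda\in A_\lambda X$ for almost every $c$, and Lemma 4.1 applies.

**Example 4.5.** Weak continuity of $N$ cannot be dropped from the assertion that the range is closed or dense. Let $(t_n)$ be dense in $[0,1]^4$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $]-\infty,1/9]$ and to $0$ on $[1/4,\infty[$. Define $F:\ell_2\to\mathbb R\times\mathbb R^4$ by
$$F(x)=(1+\|x\|^2,0)+\sum_n\chi(\|x-e_n\|^2)\,(-2x_n,t_n).$$
The summands have uniformly separated supports, so $F$ is smooth and has a Lipschitz derivative.

Write $Tx=(-2\langle u,x\rangle,T_0x)$ and $G=F+T$. Outside the balls $e_n+\frac13B$, the first component $g_1$ is positive when $T$ is small. On the $n$-th ball,
$$g_1(x)=\|x-e_n-u\|^2-\|u\|^2-2u_n .$$
In particular, $G(X)$ is not dense.

For $t\in[0,1]^4$, the point $(-\|u\|^2,t+T_0u)$ is a cluster point of the sequence $G(e_n+u)$. If this point is attained, then for some $n$
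$$\|t-t_n-T_0e_n\|\le\|T_0\|\sqrt{2|u_n|}.$$
These balls in $\mathbb R^4$ have total volume $O(\|T_0\|^4\|u\|^2)$. For small $T$ they do not cover the cube, so $G(X)$ is not closed either.

**Remark 4.6.** The parametric variational principles of Deville and Procházka [4] use convexity and a perturbation which varies with the parameter. Topalova and Zlateva [19] obtain well-posedness on a residual set of parameters. In Theorem 3.3 the perturbation is linear and fixed, and no finite infimal value is left out.

The finite dimensional theorems of Dines [5] and Polyak [15] give convexity and, under definiteness assumptions, closedness for the images of two or three quadratic forms. For translation invariant forms, Megretski and Treil [13] obtain convexity of the closure of the image, which leaves attainment undecided. The Frank–Wolfe theorem [9] does not extend to general quadratic constraints even in finite dimension [12]. Existence results in Hilbert space usually assume Legendre forms [3]. Corollary 3.8 needs no such assumption, but requires generic linear terms.

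**Remark 4.7.** The quantity in (D) is the spectral integral $\int t^{-2}d\mu(t)$, which Simon and Wolff [17] use to detect eigenvalues of rank one perturbations. The divergence of $\int|k|^{-4}dk$ in dimension at most four also appears in the random field argument of Imry and Ma [10]. Here the divergence has to be produced for the whole family $\Gamma$ by one vector, and for operators which need not commute.
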